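# Tensor Clustering from Adaptive Measurements: An Unconditional Jump at the Computational Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many adaptive linear measurements are needed to cluster an order three tensor of side $d$ that contains a rank-1 Gaussian signal of strength $w$ in standard Gaussian noise. This model covers alternating least squares (ALS) with any orthogonalization or fusion step, and it allows unlimited computation. When $w\ge Cd^{3/4}$, a spectral method succeeds with $O(d^2\log d)$ measurements. We prove that when $w$ is smaller by a polylogarithmic factor, every algorithm needs $d^{2+1/15-o(1)}$ measurements, even to detect the signal. The measurement complexity therefore jumps by a power of $d$ at the conjectured threshold for polynomial time. No hardness assumption is used. More generally, for $\sqrt d\le w\le d^{3/4}/\mathrm{polylog}(d)$ the lower bound is $(d^5/w^4)(w^2/d)^{2/15}$, up to logarithms.

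## 1 Introduction

A common way to cluster the slices of a tensor is to fit a CP decomposition and group the rows of the factors. Fused-Orth-ALS [1] does this by adding a fusion penalty to orthogonalized ALS [2]. The algorithm starts at random, while its guarantee assumes a good initial estimate. For a component of strength $w$ in standard noise, recovery is statistically possible once $w\gg\sqrt d$, but all known polynomial time methods need $w$ of order $d^{3/4}$ [3, 4, 5]. This leaves a basic question. Is $d^{3/4}$ a provable barrier for alternating algorithms, whatever is done between their updates?

We show that their cost must rise by a power of $d$ at this point. These algorithms see the data through linear measurements chosen from earlier answers, and we bound the number of such measurements. First, the required number jumps from at most $O(d^2\log d)$ to at least $d^{2+1/15-o(1)}$ within a polylogarithmic window around $w=d^{3/4}$. Second, below the required number the answers are statistically indistinguishable from pure noise, and cluster assignments are asymptotically no better than guessing. Third, the bound holds for all adaptive algorithms, with no limit on time, memory or polynomial degree.

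**Related work.** Existing evidence for the threshold $d^{3/4}$ includes sum-of-squares and low-degree bounds [4, 6] and reductions from conjecturally hard problems [5, 7]. Wu and Zhou [8] analyze randomly initialized power iteration. Das and Schramm [9] show that averaged Markov chains reach the threshold. Dudeja and Hsu [10] prove unconditional bounds under a memory restriction.

Query lower bounds for spiked matrices are due to Simchowitz, El Alaoui and Recht [11]. We borrow their plan of truncating the likelihood ratio to an event that is maintained query by query. Kacham and Woodruff [12] use the same measurement model as ours and bound the number of adaptive rounds. The closest work is [13], which determines the optimal number of vector contractions for symmetric order three tensors when $w$ is at least a constant multiple of $d^{3/4}$. Our result concerns the asymmetric model on the other side of the threshold. We know of no earlier bound exceeding $d^{1+o(1)}$ contractions at $w=d^{3/4-o(1)}$. The proof uses Föllmer's representation of entropy [14]. It also uses the idea of controlling a data-dependent choice through its information content [15].

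**Notations.** We write $\circ$ for the outer product, $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\varepsilon_j$ for the standard basis vectors. A tensor is viewed as a trilinear form, so $\mathcal Y(\cdot,u,v)$ is a vector and $\mathcal Y(u,\cdot,\cdot)$ is a matrix. The mode-$i$ unfolding is $\mathcal Y_{(i)}$. Kullback–Leibler divergence is denoted by KL. Constants $C$ may change from line to line, and $d$ is always sufficiently large.

## 2 Clustering model via tensor decomposition with adaptive measurements

Let $a,b,c\in\mathbb R^d$ and $\mathcal E\in\mathbb R^{d\times d\times d}$ have independent $N(0,1)$ entries. The data are

$$\mathcal Y=\lambda\,a\circ b\circ c+\mathcal E,\qquad w=\lambda d^{3/2}.\tag{1}$$

The signal has norm $(1+o(1))w$ with high probability. The slices along the first mode form two clusters, with labels $z_i=\operatorname{sign}(a_i)$ and individual scales $|a_i|$. The other modes are treated in the same way. This is a degree-corrected block model [16], and also the standard asymmetric spiked tensor model. The *clustering error* of $\hat z\in\{\pm1\}^d$ is the fraction of wrong labels, minimized over a global sign.

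A *measurement* returns $\langle e,\mathcal Y\rangle$ for a tensor $e$ chosen by the algorithm. The choice may depend on all earlier answers and on private randomness. The tensor $\mathcal Y$ is drawn once, so repeating a measurement gives nothing new. A *contraction* returns $\mathcal Y(\cdot,u,v)$, or its analogue in another mode, and amounts to $d$ measurements.

## 3 Implementation: the measurement cost of decomposition algorithms

### 3.1 Alternating algorithms

One sweep of rank-$K$ ALS forms three products of an unfolding with a Khatri–Rao matrix. It therefore uses $3K$ contractions. Orthogonalization, fusion, normalization and the final grouping of rows need no further access to $\mathcal Y$. A lower bound on measurements thus applies to Fused-Orth-ALS with any penalty level and any fusion graph computed from earlier contractions. It also applies to power iteration and to gradient methods, with restarts and averaging allowed.

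### 3.2 Two benchmark algorithms

**Algorithm 1** is the unfolding method of [3, 4, 5], run by power iteration. Start from a random unit vector $x$ and repeat $O(\log d)$ times:

1. Compute the vectors $v_j=\mathcal Y(x,\varepsilon_j,\cdot)$ for $j\le d$.
2. Replace $x$ by $\sum_j\mathcal Y(\cdot,\varepsilon_j,v_j)-d^2x$, and normalize.

Output $\operatorname{sign}(x)$. Each iteration uses $2d$ contractions.

**Algorithm 2** uses exhaustive search. Read a $k\times k\times k$ corner of $\mathcal Y$, where $k=\lceil C_1/\lambda\rceil$ and $C_1$ is a large constant. Maximize its trilinear form over unit vectors $(x,u,v)$. Pad $u$ and $v$ with zeros, and output $\operatorname{sign}\mathcal Y(\cdot,u,v)$.

## 4 Cluster recovery and its limits

Let $\rho=(\log d)^{C_0}$, where $C_0$ is a sufficiently large absolute constant. We use the following assumptions.

**A1:** The data follow model (1).

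**A2:** The signal strength satisfies $\sqrt d\le w\le d^{3/4}/\sqrt\rho$.

**A3:** The algorithm makes at most $m$ measurements, where
$$m\le\frac1{\rho^2}\,\frac{d^5}{w^4}\Big(\frac{w^2}{d}\Big)^{2/15}.$$

Up to logarithms, A2 is the whole range between the statistical threshold and the conjectured computational threshold. The right side of A3 decreases in $w$ and is at least $d^{2+1/15}/\rho$ throughout this range.

**Theorem 1.** *Under A1–A3, the following hold uniformly over adaptive randomized algorithms.*

1. *The law of the answers is within total variation distance $d^{-2/5}$ of their law when $\mathcal Y=\mathcal E$.*
2. *With probability $1-o(1)$, a unit vector $x$ output by the algorithm satisfies $\langle x,a\rangle^2/\|a\|^2\le d^{-9/10}$.*
3. *With probability $1-o(1)$, a labeling output by the algorithm has clustering error at least $1/2-d^{-2/5}$.*

*The same statements hold for the other two modes.*

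The factor $(w^2/d)^{2/15}$ is what produces a jump. A heuristic count explains why it is also the main difficulty. Typical measurements carry about $\lambda^2m$ nats about the factors. Power iteration takes off from unit vectors whose squared inner products with the factors exceed $d^2/w^2$, and such a start corresponds to about $d^2/w^2$ nats. These quantities agree at $m=d^5/w^4$. At $w=d^{3/4}$ this is $d^2$, which is essentially the cost of Algorithm 1. To go further, one must show that an algorithm holding more than enough information still cannot turn it into a warm start.

For comparison, we record upper bounds that follow from standard arguments.

**Theorem 2.** *Assume A1 and fix $\epsilon>0$. For suitable constants $C,C_1$, clustering error at most $\epsilon$ is attained with probability $1-o(1)$*

1. *by Algorithm 1, with $O(d\log d)$ contractions, if $w\ge Cd^{3/4}$;*
2. *by Algorithm 2, with $O\big((d^5/w^4)(w^2/d)^{1/2}\big)$ measurements, if $C\sqrt d\le w\le d$.*

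Together the two theorems give the jump.

**Corollary 1.** *For fixed $0<\epsilon<1/2$, the cost of reaching clustering error $\epsilon$ with probability at least $1/2$ satisfies the following bounds.*

| Signal strength | Measurements | Contractions |
|---|---|---|
| $w\ge Cd^{3/4}$ | $O(d^2\log d)$ | $O(d\log d)$ |
| $\sqrt d\le w\le d^{3/4}/\sqrt\rho$ | $\ge d^{2+1/15}/\rho$ | $\ge d^{1+1/15}/\rho$ |

In particular, a successful run of Fused-Orth-ALS with $N$ sweeps and $K$ columns needs $NK\ge d^{16/15-o(1)}$ below the threshold. Even the largest orthogonalizable rank, $K=d$, requires polynomially many sweeps.

The lower bound extends to higher ranks, and to factors with exactly repeated entries as in [1].

**Corollary 2.** *Under A2 and A3, parts 2 and 3 of Theorem 1 remain true in either of the following cases.*

1. *Further components, independent of $(a,b,c,\mathcal E)$, are added to $\mathcal Y$.*
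2. *Each entry of $a,b,c$ in (1) is rounded to the midpoint of its cell in the grid $(w\log d)^{-1}\mathbb Z$. With high probability, each factor then takes at most $d^{3/4}$ values.*

All proofs are in the supplementary material below.

## 5 Conclusions

The threshold $d^{3/4}$ marks an unconditional polynomial jump in the cost of accessing an order three tensor through linear measurements. No orthogonalization or fusion rule removes it. The size of the jump is not determined here: the correct exponent of $w^2/d$ lies between $2/15$ and $1/2$. The proof also uses Gaussian factors and does not cover factors with entries $\pm1$.

# Supplementary material

The proof of Theorem 1 maintains a good event, one measurement at a time. On this event, the probability of finding a warm start is very small (Lemma 3). An entropy inequality (Lemma 1) improves this to a much stronger bound on inner products with the factors (Lemma 5). The stronger bound shows that the good event survives the next measurement (Lemma 6).

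## A Setup and standard tools

Fix the private randomness. By Gram–Schmidt, we may assume that the measurement tensors $e_1,\dots,e_m$ are orthonormal. Write $\theta=(a,b,c)$ and $\Theta=a\circ b\circ c$, and let $\pi$ be the Gaussian law of $\theta$. The letter $f$ denotes any one of the three factors. The answers are
$$y_t=\lambda\langle e_t,\Theta\rangle+\xi_t,$$
where the $\xi_t$ are independent $N(0,1)$ variables, independent of $\theta$.

Let $P$ be the joint law of $(\theta,y)$, and let $Q$ be the law of independent $N(0,1)$ answers. At time $t$, let $\Pi$ be the projection onto the span of $e_1,\dots,e_t$, and put $W=\sum_{j\le t}y_je_j$. The density of $P$ with respect to $\pi\otimes Q$ is
$$\mathcal L=\exp\big(\lambda W(a,b,c)-\tfrac12\lambda^2\|\Pi\Theta\|^2\big).\tag{2}$$

Define
$$\gamma=\frac{w^2}{d}=\lambda^2d^2,\quad D=\gamma^{1/15},\quad \ell=\frac d{\rho\gamma},\quad I=D^2\ell,\quad h=\lceil D^5\ell\rceil,\quad\gamma_0=\frac1{\rho D^3}.$$
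Assumptions A2 and A3 give $D\ge1$, $m\le d^3$, and
$$\lambda^2d=\frac1{\rho\ell}\le\gamma_0,\quad\lambda^2\ell^2=\frac1{\rho^2D^{15}},\quad D^{15}\le\frac\ell\rho,\quad\sqrt d\le\ell\le I\le h\le\frac{2d}\rho,\quad\lambda^2m\le\frac I\rho.\tag{3}$$

From now on, $x\lesssim x'$ means $x\le C(\log d)^Cx'$, where **$C$ is absolute and does not depend on $C_0$**. We choose $C_0$ last. Hence $x\lesssim x'/\sqrt\rho$ implies $x=o(x')$.

We use the following known results.

**T1** [14, 17]. Suppose a process is a Brownian motion plus the integral of an adapted drift $u$. Then the divergence of its law from Wiener measure is at most $\frac12\mathbb E\int u^2$. Every law of finite divergence has such a representation in its own filtration, with equality. In a smaller filtration to which the process is still adapted, the drift becomes the conditional expectation of $u$.

**T2** [18]. A random vector $U$ can be coupled with a standard Gaussian vector $g$ so that $\mathbb E\|U-g\|^2\le2\,\mathrm{KL}(U\|g)$.

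**T3** [19]. For matrices $A_j$ of size $n_1\times n_2$ and independent standard Gaussians $g_j$,
$$\mathbb E\Big\|\sum_jg_jA_j\Big\|_{\rm op}\le\sqrt{2\log(n_1+n_2)}\,\max\Big(\Big\|\sum_jA_jA_j^\top\Big\|_{\rm op},\Big\|\sum_jA_j^\top A_j\Big\|_{\rm op}\Big)^{1/2}.$$

**T4** [20, 21]. A set of Gaussian width $\omega$ has a $\delta$-net of size at most $\exp(C\omega^2/\delta^2)$. For $s\ge1$, each of the following fails with probability at most $e^{-s}$:

- For independent standard Gaussian vectors, $|g^\top Ag'|\le C(\sqrt s\|A\|+s\|A\|_{\rm op})$.
- A Gaussian polynomial of degree $j\le3$ is at most $(Cs)^{j/2}$ times its $L^2$ norm in absolute value.

**T5.** If $U$ is centered and 1-sub-Gaussian under $\mu$, then $\mathbb E_\nu U^2\le4\,\mathrm{KL}(\nu\|\mu)+2$. This follows from the variational formula for KL and the bound $\mathbb E_\mu e^{U^2/4}\le\sqrt2$.

## B The information in a short summary

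For an event $F$ determined by $(\theta,y)$, put
$$\nu=P(\cdot\mid F),\qquad M^2=\mathbb E_\nu\big\|\mathbb E_\nu[\Theta\mid y]\big\|^2.$$
For a triple $H$ of subspaces, let $\theta_H=(a_H,b_H,c_H)$ be the orthogonal projection of $\theta$, and let $\pi_H$ be the standard Gaussian law on $H$. The complementary projections are written $f_\perp$.

**Lemma 1.** *Let $X=X(y)$ take at most $e^R$ values, and set*
$$\Xi=\log\frac1{P(F)}+\lambda M\sqrt{2R}+\lambda^2M^2.$$

*(a) We have $J:=\mathbb E_\nu\mathrm{KL}(\nu_{\theta\mid X}\|\pi)\le\Xi$ and $\mathrm{KL}(\nu_y\|Q)\le2\Xi$.*

*(b) If $X=H$ is a triple of subspaces, then*
$$\mathrm{KL}\big(\nu_{\theta_H,y}\,\big\|\,\pi_{H(y)}(d\theta_H)\,Q(dy)\big)\le2\Xi+\lambda^2M_H^2,\qquad M_H^2=\mathbb E_\nu\big\|\mathbb E_\nu[\Theta\mid\theta_H,y]\big\|^2.$$

*Proof.* Insert independent Brownian bridges, so that the answers are the unit increments of a path $S$ with
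$$dS_\tau=\lambda\Theta_\tau\,d\tau+d\beta_\tau,\qquad\Theta_\tau=\langle e_{\lceil\tau\rceil},\Theta\rangle.$$
Under $P$, the process $\beta$ is a Brownian motion. Given $\theta$, it generates the same filtration as $S$. For a process $u$, write $|u|_*^2=\mathbb E_\nu\int u_\tau^2\,d\tau$. Let $\eta\le R$ be the entropy of $X$ under $\nu$.

Condition $\nu$ on $(\theta,X)$, and let $v$ be the drift of $\beta$ that attains equality in T1. The chain rule gives
$$\log\frac1{P(F)}+\eta=\mathbb E_\nu\mathrm{KL}\big(\nu(\cdot\mid X)\,\|\,P\big)=J+\tfrac12|v|_*^2.\tag{4}$$
The drift of $S$ is $u_\tau=v_\tau+\lambda\Theta_\tau$. Let a bar denote conditional expectation given $(X,S_{\le\tau})$. Since $X$ is a function of $S$, T1 implies
$$\Delta:=\tfrac12|\bar u|_*^2-\eta\ \ge\ \mathrm{KL}(\nu_y\|Q)\ \ge0.$$
The tensor $e_{\lceil\tau\rceil}$ is known at time $\tau$. Jensen's inequality and orthonormality therefore give
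$$|\bar\Theta|_*^2\le\mathbb E_\nu\sum_j\langle e_j,\mathbb E_\nu[\Theta\mid y]\rangle^2\le M^2.\tag{5}$$
Put $V=|v-\bar v|_*^2$. Then
$$\tfrac12|v|_*^2=\tfrac12V+\tfrac12|\bar u-\lambda\bar\Theta|_*^2\ge\tfrac12V+\eta+\Delta-\lambda M\sqrt{2\eta+2\Delta}.$$
Insert this in (4) and use $\lambda M\sqrt{2\Delta}\le\Delta/2+\lambda^2M^2$. We obtain
$$J+\tfrac12V+\tfrac12\Delta\le\Xi,\tag{6}$$
which proves (a).

For (b), let a tilde denote conditional expectation given $(\theta_H,X,S_{\le\tau})$. As in (5), $|\tilde\Theta|_*\le M_H$. Hence $|\tilde u-\bar u|_*^2\le2V+2\lambda^2M_H^2$. By the chain rule, data processing and T1, the divergence in (b) is at most
$$-\eta+J+\tfrac12|\tilde u|_*^2=J+\Delta+\tfrac12|\tilde u-\bar u|_*^2\le J+\Delta+V+\lambda^2M_H^2.$$
Now apply (6). ∎

## C The good event and a coarse tail bound

At time $t$, define
$$\Gamma_i=\lambda^2\sum_{j\le t}(e_j)_{(i)}(e_j)_{(i)}^\top,\qquad\text{so that}\qquad x^\top\Gamma_1x=\lambda^2\sum_{j,k}\|\Pi(x\circ\varepsilon_j\circ\varepsilon_k)\|^2.$$
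These matrices record how heavily each direction has been measured. They satisfy $\operatorname{tr}\Gamma_i\le I/\rho$ and $\|\Gamma_i\|_{\rm op}\le\gamma$. In particular, all eigenvalues after the first $h$ are at most $\gamma_0$.

Fix a $d^{-2}$-net of the $h$-dimensional subspaces, in the operator norm of their projections, with log-cardinality $\lesssim hd$. Let $H_i$ be a member of this net nearest to a top $h$-dimensional eigenspace of $\Gamma_i$, and put $H=(H_1,H_2,H_3)$. Then
$$x^\top\Gamma_ix\le2\gamma_0\qquad\text{for all unit }x\perp H_i.\tag{7}$$

**Lemma 2.** *With $Q$-probability at least $1-e^{-d}$, all unit vectors satisfy*
$$|W(x,x',x'')|\lesssim\sqrt d,\qquad\lambda^2\|W(x,\cdot,\cdot)\|^2\lesssim x^\top\Gamma_1x+\lambda^2d,$$
*and likewise in the other modes. We then call $y$ regular.*

*Proof.* We use the method of mixtures [22]. Fix a linear map $A$ on tensors with $\|A\|_{\rm op}\le1$, and put $\Sigma=A\Pi A^\top\preceq\mathrm{Id}$. For fixed $g$, the variable $\exp(\langle g,AW\rangle-g^\top\Sigma g/2)$ has $Q$-mean one. Integrating over a standard Gaussian $g$ gives
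$$\mathbb E_Q\exp\big(\tfrac14\|AW\|^2-\tfrac12\operatorname{tr}\Sigma\big)\le1.$$
Thus $\|AW\|^2\le2\operatorname{tr}\Sigma+4s$, except with probability $e^{-s}$. Take $s=Cd\log d$. Apply this bound to the identity, and to contraction with one or three vectors from a $d^{-3}$-net of the sphere. The identity gives $\|W\|\lesssim d^{3/2}$, which controls the error in passing from the net to the sphere. ∎

Let $G_0=\{\|a\|,\|b\|,\|c\|\le2\sqrt d\}$ and $G_t^-=G_{t-1}\cap\{|y_t|\le d^2\}$. Let $G_t$ be the part of $G_t^-$ on which the following conditions hold at time $t$. They hold trivially at time zero.

**G1.** The answers are regular, $\lambda^2\|\Pi\Theta\|^2\le I$, and $\log\mathcal L\le2I$.

**G2.** $Z(\theta_H,y)\le e^\ell$, where $Z$ is the average of $\mathcal L$ over standard Gaussian $a_\perp,b_\perp,c_\perp$.

**G3.** For every unit $x\perp H_1$,
$$\lambda\|\Pi(x\circ b\circ c)\|\le\frac1D,\qquad\lambda\|W(x,b,\cdot)_\perp\|\le\frac1D,\qquad\lambda\|W(x,\cdot,c_H)_\perp\|\le\frac1D,$$
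and the same holds after either cyclic shift of the modes.

**Lemma 3.** *There is a number $\kappa$ with $100\le\kappa\lesssim1$ such that $G=G_{t+1}^-$ has the following properties.*

*(a) $P(G\cap\cdot)\le e^{3I}\,\pi\otimes Q'$ for some probability law $Q'$ on the answers.*

*(b) For every unit vector $x=x(y_1,\dots,y_{t+1})$, every factor $f$ and every $s\ge\ell$,*
$$P\big(G,\ \langle x,f\rangle^2>\kappa s\min(s/\ell,D)\big)\le e^{-s}.$$

*Proof.* Given $\theta$ and the past, $y_{t+1}$ has density at most one. So $P(G\cap\cdot)$ is at most $2d^2$ times the product of $P(G_t\cap\cdot)$ and the uniform law on $[-d^2,d^2]$. Together with G1, this proves (a). For $s\ge D\ell$ we have $I\le Ds$, so (b) follows from (a) and the Gaussian tail bound.

Now let $\ell\le s\le D\ell$, and take $f=a$. By the same domination, it suffices to consider $x=x(y_1,\dots,y_t)$ and to show that $|\langle x,a\rangle|\lesssim s/\sqrt\ell$ on $G_t$, outside an event of probability $5e^{-3s}$. Each of the five probabilistic bounds below fails on $G_t$ with probability at most $e^{-3s}$.

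By G2, the law of $(\theta_H,y)$ restricted to $G_t$ is at most $e^\ell\pi_{H(y)}Q$. For regular $y$, the matrix $\lambda W(x_\perp,\cdot,\cdot)$ has Frobenius norm $\lesssim\sqrt{\gamma_0}$ and operator norm $\lesssim\ell^{-1/2}$. Hence T4 gives
$$|\langle x_H,a\rangle|\lesssim\sqrt s,\qquad\lambda|W(x_\perp,b_H,c_H)|\lesssim s/\sqrt\ell.$$

Under $\pi\otimes Q$, the variable $\lambda W(x_\perp,b,c_\perp)$ is centered Gaussian given $(y,b)$. Similarly, $\lambda W(x_\perp,b_\perp,c_H)$ is centered Gaussian given $(y,c)$. Both variances are at most $D^{-2}$ under G3. Since $\mathcal L\le e^{2I}$ on $G_t$, both variables are $\lesssim\sqrt I/D=\sqrt\ell$ in absolute value. Adding the three parts gives
$$\lambda|W(x_\perp,b,c)|\lesssim s/\sqrt\ell.$$

Finally, (2) shows that under $P$ the factor $a$ is Gaussian given $(y,b,c)$. Its precision is the quadratic form $\|u\|^2+\lambda^2\|\Pi(u\circ b\circ c)\|^2$. Therefore
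$$\langle x_\perp,a\rangle+\lambda^2\langle\Pi(x_\perp\circ b\circ c),\Pi\Theta\rangle-\lambda W(x_\perp,b,c)$$
is conditionally centered Gaussian, with variance $\|x_\perp\|^2+\lambda^2\|\Pi(x_\perp\circ b\circ c)\|^2$. This variance is at most 2 under G3, so the displayed variable is $\lesssim\sqrt s$ in absolute value. By G1 and G3, its middle term is at most $\sqrt I/D=\sqrt\ell$ in absolute value. Thus $|\langle x_\perp,a\rangle|\lesssim s/\sqrt\ell$. ∎

## D Improving the tail bound

Fix $G=G_t^-$. Say that $\mathsf T(B)$ holds if
$$P\big(G,\ \langle x,f\rangle^2>8\kappa s\big)\le e^{-s}$$
for all $s\in[B,\ell]$, all unit vectors $x=x(y)$ and all factors $f$. Lemma 3(b), applied at $s=\ell$, gives $\mathsf T(\ell/8)$.

**Lemma 4.** *Suppose $D^2\le B\le\ell/8$ and $\mathsf T(B)$ holds. Let $F\subset G$ satisfy $P(F)\ge d^{-10}e^{-B}$. Each of (a)–(c) holds with $\nu$-probability at least $1-d^{-50}$.*

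*(a) For a subspace $U=U(y)$, $\|f_U\|^2\lesssim B+\dim U$.*

*(b) For a seminorm $N$ determined by $y$, with Lipschitz constant $\Lambda$ and Gaussian mean $\omega$, $N(f)\lesssim\sqrt B\,\Lambda+\sqrt D\,\omega$.*

*(c) For a vector $u$ determined by $y$ and the other two factors, $|\langle u,f\rangle|\lesssim\sqrt I\,\|u\|$.*

*Moreover,*
$$M^2\lesssim IB+B^3.\tag{8}$$

*Proof.* Consider at most $e^n$ unit vectors determined by $y$. If $n\le\ell/2$, apply $\mathsf T(B)$ with $s=B+n+100\log d$. Otherwise apply Lemma 3(b) with $s=2n$. A union bound shows that, with $\nu$-probability at least $1-d^{-90}$,
$$\max_x\langle x,f\rangle^2\lesssim\begin{cases}B+n,&n\le\ell/2,\\B+Dn,&\text{for every }n.\end{cases}\tag{9}$$

For (a) with $\dim U\le\ell/4$, apply (9) to a $1/2$-net of the unit sphere of $U$. Split a larger $U$ into $O(\dim U/\ell)$ orthogonal subspaces of this size.

For (b), write $N(f)=\max_{u\in\mathcal K}\langle u,f\rangle$, where $\mathcal K$ has radius $\Lambda$ and Gaussian width $\omega$. By T4, it has a $2^{-j}\Lambda$-net of log-cardinality $O(4^j\omega^2/\Lambda^2)$. Chain through these nets for $j\le\lceil\log_2d\rceil$. By (9), the increments at scale $j$ contribute $\lesssim2^{-j}\Lambda\sqrt B+\sqrt D\,\omega$. The remainder is at most $\Lambda\|f\|/d\le\Lambda$. Summing proves (b).

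Part (c) follows from Lemma 3(a), because $f$ is independent of $u$ under $\pi\otimes Q'$.

For (8), choose a unit tensor $T=T(y)$ in the direction of $\mathbb E_\nu[\Theta\mid y]$. Then $M^2\le\mathbb E_\nu T(a,b,c)^2$. In each mode, group the left singular vectors of $T_{(i)}$ by indices in $[k,2k)$, where $k=1,2,4,\dots$. Each group has dimension at most $k$ and singular values at most $k^{-1/2}$.

This splits $T$ into $O(\log^3d)$ blocks. Consider a block $T'$ with parameters $k_1,k_2,k_3$. Its mode-$i$ unfolding has operator norm at most $k_i^{-1/2}$. By symmetry, assume $k_1\le k_2\le k_3$.

If $k_2\le B$, part (a) gives
$$|T'(a,b,c)|\lesssim k_3^{-1/2}B\sqrt{B+k_3}\lesssim B^{3/2}.$$

If $k_2>B$, consider the seminorm $u\mapsto\|T'(u,\cdot,\cdot)\|_{\rm op}$. Its Lipschitz constant is at most $k_2^{-1/2}$, and by T3 its Gaussian mean is $\lesssim k_2^{-1/2}$. Parts (b) and (a) give
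$$\|T'(a,b,\cdot)\|\lesssim\sqrt{B/k_2}\cdot\sqrt{k_2}=\sqrt B.$$
Part (c) then gives $|T'(a,b,c)|\lesssim\sqrt{IB}$.

Sum over the blocks. The exceptional events are negligible because $\|\Theta\|\le8d^{3/2}$ on $G$. ∎

**Lemma 5.** *$\mathsf T(D^2)$ holds.*

*Proof.* It suffices to show that $\mathsf T(B)$ implies $\mathsf T(B/2)$ for $D^2\le B\le\ell/8$. Suppose instead that, for some $s\in[B/2,B]$, the event
$$F=G\cap\{\langle x,f\rangle^2>8\kappa s\}$$
has probability greater than $e^{-s}$. Let $X$ be a point nearest to $x$ in a fixed $d^{-1}$-net of the sphere, so that $R\lesssim d$. On $F$ we have $\langle X,f\rangle^2\ge4\kappa s$. By T5, $J\ge\kappa s-1/2$.

On the other hand, (3) and (8) give
$$\lambda^2M^2d\lesssim\frac{IB+B^3}{\rho\ell}\lesssim\frac{B^2}\rho.$$
Lemma 1(a) now yields $J\le s+o(s)$. This is a contradiction, since $\kappa\ge100$ and $s\ge1/2$. ∎

We may therefore use Lemma 4 with $B=D^2$. In particular,
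$$M^2\lesssim D^4\ell\qquad\text{whenever }F\subset G_t^-\text{ and }P(F)\ge d^{-10}.\tag{10}$$

## E The good event survives

**Lemma 6.** *For every $t\le m$, $P(G_t^-\setminus G_t)<d^{-10}$.*

*Proof.* Let $F\subset G_t^-$ be any event with $P(F)\ge d^{-10}$. We show that G1–G3 hold with $\nu$-probability $1-o(1)$. This rules out the choice $F=G_t^-\setminus G_t$. Since $\lesssim$ absorbs logarithms, Markov's inequality lets us use any bound in expectation as a bound with probability $1-o(1)$.

**Step 1: the heavy coordinates.** Let $T$ be a unit tensor determined by $(\theta_H,y)$. Under $\pi\otimes Q'$, we have $\|\theta_H\|^2\le Ch$ except with probability $e^{-5I}$.

Expand $T(a,b,c)$ using $f=f_H+f_\perp$. Given $(\theta_H,y)$, a term with $j$ complementary projections is a Gaussian polynomial of degree $j$, with $L^2$ norm at most $\|\theta_H\|^{3-j}$. By T4 and Lemma 3(a), $|T(a,b,c)|\lesssim h^{3/2}$ except with $\nu$-probability $e^{-I}$. Taking $T$ in the direction of $\mathbb E_\nu[\Theta\mid\theta_H,y]$ gives $M_H^2\lesssim h^3$.

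Apply Lemma 1(b) with $R\lesssim hd$. By (3) and (10), the divergence $\mathcal D$ in that lemma satisfies
$$\mathcal D\lesssim1+\sqrt{D^9\ell/\rho}+\lambda^2h^3\lesssim\ell/\rho.\tag{11}$$

Let $Z_\nu$ be the density of $\nu_{\theta_H,y}$ with respect to $\pi_{H(y)}Q$. The corresponding density for $P$ is $Z$. Thus $\mathbb E_\nu[Z/Z_\nu]\le1$, and also $\mathbb E_\nu(\log Z_\nu)_+\le\mathcal D+1$. It follows that
$$\nu(Z>e^\ell)\le e^{-\ell/2}+2(\mathcal D+1)/\ell=o(1).$$
This is G2.

**Step 2: a Gaussian coupling.** By Lemma 3(a), $\mathbb E_\nu\mathrm{KL}(\nu_{\theta\mid y}\|\pi)\le4I$. By (11), the corresponding quantity for $\theta_H$ is $\lesssim\ell/\rho$.

Apply T2 first to $\theta_H$ given $y$. Then apply it to the remaining coordinates given $(\theta_H,y)$, conditionally independently of the first coupling. This produces independent standard Gaussian vectors $g_a,g_b,g_c$, jointly independent of $y$. With probability $1-o(1)$, the differences $r_f=f-g_f$ satisfy
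$$\|r_f\|^2\lesssim I,\qquad\|(r_f)_H\|^2\lesssim\ell/\rho.\tag{12}$$

We need a consequence of T3. Let $A$ be a linear map on $U\otimes\mathbb R^d$ with $\|A\|_{\rm op}\le\alpha$, where all dimensions are polynomial in $d$. Put $A_j=A(\cdot\otimes\varepsilon_j)$ and $\Sigma=\sum_jA_j^\top A_j$. For the matrices $A_j(\Sigma+\alpha^2\mathrm{Id})^{-1/2}$, both variance terms in T3 are at most one. Hence
$$\mathbb E\sup_{u\ne0}\frac{\|A(u\otimes g)\|}{(u^\top\Sigma u+\alpha^2\|u\|^2)^{1/2}}\lesssim1.\tag{13}$$

For vectors in modes 1 and 2, define
$$p(u,v)^2=\lambda^2\sum_k\|\Pi(u\circ v\circ\varepsilon_k)\|^2.$$
Use the same symbol for the other pairs of modes. Note that $p(u,v)\le\lambda\sqrt d\,\|u\|\|v\|$.

Apply (13) to $\lambda\Pi$ with $\alpha=\lambda$, and to the linear map defining $p$ with $\alpha=\lambda\sqrt d$. With probability $1-o(1)$, simultaneously for all $u,v$ and all orders of the modes,
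$$\lambda\|\Pi(u\circ v\circ g_c)\|\lesssim p(u,v)+\lambda\|u\|\|v\|,\tag{14}$$
$$p(u,g_b)\lesssim\|\Gamma_1^{1/2}u\|+\lambda\sqrt d\,\|u\|.\tag{15}$$
Because these bounds are uniform, $u$ and $v$ may depend on the coupling.

**Step 3: the light directions.** Put $\sigma=1/(D\sqrt\rho)$. Consider the seminorm
$$N(v)=\max\{p(x,v):\|x\|=1,\ x\perp H_1\},$$
and its analogues for the other ordered pairs of modes. Its Lipschitz constant is at most $\lambda\sqrt d$. By (7) and (13), its Gaussian mean is $\lesssim\sqrt{\gamma_0}$. Composing with an orthogonal projection increases neither quantity. Lemma 4(b) and (3) give
$$N(f),\ N(f_H)\lesssim D\lambda\sqrt d+\sqrt{D\gamma_0}\lesssim\sigma.\tag{16}$$
The same bound holds for $g_f$ and $(g_f)_H$, and therefore for $r_f$ and $(r_f)_H$.

For a unit vector $x\perp H_1$, write
$$x\circ b\circ c=x\circ b\circ g_c+x\circ g_b\circ r_c+x\circ r_b\circ r_c.$$
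By (12), (14) and (16), uniformly in $x$,
$$\lambda\|\Pi(x\circ b\circ c)\|\lesssim\sigma+\lambda\sqrt d+\lambda I\lesssim\sigma.$$
This is $o(1/D)$, which gives the first bound in G3.

For regular $y$, consider also the seminorm
$$v\mapsto\lambda\max\{W(x,v,x'):\|x\|=\|x'\|=1,\ x\perp H_1,\ x'\perp H_3\},$$
and define it to be zero for irregular $y$. By Lemma 2, (7) and T3, its Lipschitz constant is $\lesssim\lambda\sqrt d$ and its Gaussian mean is $\lesssim\sqrt{\gamma_0}$. So (16) applies to it and to its analogues in the other modes. This gives the rest of G3 whenever $y$ is regular.

**Step 4: the measured signal.** Group the eigenvectors of $\Gamma_i$ by indices in $[k,2k)$. The eigenvalues in such a group are at most $\min(\gamma,I/(\rho k))$. For the factor $f$ in mode $i$, Lemma 4(a) gives
$$f^\top\Gamma_if\lesssim I/\rho+\gamma D^2\lesssim I/\rho.\tag{17}$$
The last inequality uses $\gamma\le\ell/\rho$. This is where the threshold $d^{3/4}$ is essential. The bound (17) also holds for $g_f$, by taking expectations, and hence for $r_f$.

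Expand
$$\Theta=g_a\circ b\circ c+r_a\circ g_b\circ c+r_a\circ r_b\circ g_c+r_a\circ r_b\circ r_c.$$
All these vectors have norm $\lesssim\sqrt d$. By (12) and (14),
$$\lambda\|\Pi\Theta\|\lesssim p(b,c)+p(r_a,c)+p(r_a,r_b)+\lambda d+\lambda I^{3/2}.$$
The last two terms are at most $\sqrt{I/\rho}$ by (3). In the first two terms, substitute $b=g_b+r_b$ and $c=g_c+r_c$. Every resulting term that contains a Gaussian vector is $\lesssim\sqrt{I/\rho}$, by (15) and (17).

The remaining terms have the form $p(r,r')$, where $r,r'$ are differences in two distinct modes. By (12) and (16),
$$p(r,r')\le p(r_\perp,r')+p(r_H,r'_\perp)+p(r_H,r'_H)\lesssim\sigma\sqrt I+\lambda\sqrt d\,\ell/\rho\lesssim\sqrt{I/\rho}.$$
Therefore $\lambda^2\|\Pi\Theta\|^2\lesssim I/\rho$, and so $\lambda^2\|\Pi\Theta\|^2\le I$.

**Step 5: the likelihood and regularity.** Under $P$, the variable
$$\mathcal L\,e^{-\lambda^2\|\Pi\Theta\|^2}=\exp\Big(\lambda\sum_j\xi_j\langle e_j,\Theta\rangle-\tfrac12\lambda^2\|\Pi\Theta\|^2\Big)$$
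has mean one. So the event that $\lambda^2\|\Pi\Theta\|^2\le I$ and $\log\mathcal L>2I$ has $P$-probability at most $e^{-I}$. By Lemma 2, the event that $\log\mathcal L\le2I$ and $y$ is irregular has $P$-probability at most $e^{2I-d}$. Both bounds remain $o(1)$ after division by $P(F)$. This completes G1, and with it G3. ∎

## F Proofs of the main results

**Proof of Theorem 1.** We have $P(G_0^c)\le e^{-d/2}$. On $G_0$, $\lambda|\langle e_t,\Theta\rangle|\le8w$, so $P(G_{t-1}\setminus G_t^-)\le e^{-d}$. Lemma 6 and $m\le d^3$ give
$$P(G_m^-)\ge1-2d^{-7}.$$
Take $F=G_m^-$, and note that $D^2\le d^{1/15}$.

For part 1, apply Lemma 1(a) with constant $X$. By (3) and (10),
$$\mathrm{KL}(\nu_y\|Q)\lesssim d^{-7}+\lambda^2D^4\ell\lesssim d^{-13/15}.$$
Pinsker's inequality and the bound on $P(F^c)$ prove the claim.

For part 2, apply $\mathsf T(D^2)$ with $s=D^2+\log d$. With probability $1-o(1)$, this gives $\langle x,a\rangle^2\lesssim d^{1/15}$, while $\|a\|^2\ge d/2$.

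For part 3, apply Lemma 1(a) with $X=\hat z$ and $R=d\log2$. By (10), $J\lesssim D^2$. For fixed $\hat z$, the variable $\langle\hat z,z\rangle/\sqrt d$ is centered and 1-sub-Gaussian under $\pi$. Hence T5 gives $\mathbb E_\nu\langle\hat z,z\rangle^2\lesssim d^{16/15}$. By Markov's inequality, $|\langle\hat z,z\rangle|\le d^{3/5}$ with probability $1-o(1)$. The clustering error equals $\frac12-|\langle\hat z,z\rangle|/(2d)$.

All bounds are uniform in the private randomness, so they hold for randomized algorithms. ∎

**Proof of Theorem 2.** All statements in this proof hold with probability $1-o(1)$. It suffices to find a unit vector $x$ with $\|\sqrt d\,x\mp a\|^2\le\delta d$ for a small constant $\delta$. Indeed, a wrongly labeled coordinate has either $|a_i|\le\delta^{1/3}$ or squared error at least $\delta^{2/3}$. The clustering error is then $O(\delta^{1/3})$.

Algorithm 1 is power iteration on $\mathcal Y_{(1)}\mathcal Y_{(1)}^\top-d^2\,\mathrm{Id}$. By Gaussian singular value bounds [20], this matrix is $(1+o(1))w^2$ times the projection onto $a$, plus a matrix of norm $O(d^{3/2}+w\sqrt d)$. For $w\ge Cd^{3/4}$, the relative perturbation is $O(C^{-2})$. Standard eigenvector perturbation and power iteration bounds give the required $x$ after $O(\log d)$ steps.

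In Algorithm 2, $k\le d$ when $C$ is large enough relative to $C_1$. The signal in the corner has norm $(1+o(1))\lambda k^{3/2}\ge(1-o(1))C_1\sqrt k$. By a net argument, the trilinear form of the corner noise is $O(\sqrt k)$ on unit vectors. For large $C_1$, the maximizer therefore satisfies $|\langle u,b\rangle\langle v,c\rangle|\ge k/2$.

It follows that $\mathcal Y(\cdot,u,v)$ is a multiple of $a$, with coefficient at least $C_1/2$ in absolute value, plus $\mathcal E(\cdot,u,v)$. The same net argument bounds the norm of the latter by $O(\sqrt d)$, uniformly in $u,v$. This gives the required $x$. The number of measurements is $k^3+d=O(d^{9/2}/w^3)$. ∎

**Proof of Corollary 1.** Combine Theorem 1(3) with Theorem 2(1). The right side of A3 is at least $d^{31/15}/\rho$ under A2, and one contraction consists of $d$ measurements. ∎

**Proof of Corollary 2.** In the first case, an algorithm for model (1) can draw the extra components privately and add their contribution to each answer.

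In the second case, rounding preserves the labels. On $G_0$ it changes the signal tensor by $O(1/\log d)$ in Frobenius norm. The joint law of the unrounded factors and $\mathcal Y$ therefore changes by $o(1)$ in total variation. With high probability all factor entries are $O(\sqrt{\log d})$, so each rounded factor takes $O(w\log^{3/2}d)\le d^{3/4}$ values. ∎
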